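# Eliciting what cannot be specified: temporal logic and hidden motion in sensor-based robotic tasks

Claude

*Autonomous unpublished manuscript*

**Abstract—** A specification handed to a planner matters only through the plans that satisfy it. We say that a formula *elicits* a task when the two are achieved by the same plans, and ask for which robots linear temporal logic (LTL) can elicit every ω-regular task, including those it cannot express. We give an exact answer for finite robots with at least two actions, when the propositions name the states, or the actions and observations, and possibly more. Every history must be explained by a trajectory along which the propositions reveal that history and which, at bounded intervals, has a detour that the propositions detect but the sensors miss. Deciding this condition is PSPACE-complete. When it fails, some regular safety task cannot be elicited. When the noise is random and tasks must be achieved with probability one, the same condition governs regular safety tasks, but no such robot has all of its ω-regular tasks elicitable.

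## I. Introduction

Task descriptions are usually judged by the executions they accept. Sakçak, Shell, and O'Kane [1] showed that what LTL can say about a robot depends on its *grounding*: whether the propositions refer to states, to actions and observations, or to information states (I-states). They motivate their study by the expectation that behavior which cannot be described will not be elicited, and they deliberately leave plans aside. This paper brings in plans and tests that expectation.

Consider a sensorless robot on a ring of five cells. It may command a clockwise or a counterclockwise step, and each step unpredictably covers one cell or two. We want it to move clockwise at every even time. No LTL formula over its states, actions, observations, and I-states expresses this task. Yet consider

$$\big(\mathsf{long}\wedge\Box(\mathsf{long}\Leftrightarrow\bigcirc\neg\mathsf{long})\big)\Rightarrow\Box(\mathsf{long}\Rightarrow\mathsf{cw}), \tag{1}$$

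where $\mathsf{long}$ and $\mathsf{cw}$ are read off from consecutive states. The robot can never rule out that its steps have alternated between long and short. So a plan guarantees (1) exactly when it performs the task. The robot's motion error has supplied the clock that the logic lacks.

Our contribution is to determine which robots allow *every* ω-regular task to be elicited. The hidden choices of a robot are seldom as convenient as those on the ring. They may depend on the state and the history, appear irregularly, and be visible to the propositions only in part. For the robots and groundings described in the abstract, we show that one combinatorial condition is necessary and sufficient. We determine its complexity, apply it to all seven combinations of the three groundings in [1], and show what survives when the noise is random.

After related work (§II) and preliminaries (§III), we define elicitation and the condition (§IV). We then prove the main lemmas (§V), assemble them into the theorems (§VI), and close with open questions (§VII).

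## II. Related work

We take the robot model and the three groundings from [1], and use only its definitions. Identifying a task with its set of acceptable policies is familiar from work on the expressivity of rewards [2]. Greimel et al. [3] compare two given temporal specifications by the programs that realize them, and Kupferman and Vardi [4] study synthesis with hidden signals. Our question is instead whether a suitable formula exists for every task.

The device in (1) is classical. LTL cannot express "at every even time" [5], but quantified propositions give it full ω-regular power [6], and a hidden, unconstrained bit behaves like a quantified proposition. The closest results concern how few such bits are needed. Thomas [7] showed that one existential set quantifier suffices for regular languages. Crespi Reghizzi and San Pietro [8], sharpening Medvedev's theorem, showed that every regular language over $A$ is the letter-to-letter image of a strictly locally testable language over $2|A|$ letters, and that $2|A|-1$ letters are too few. Both constructions write states of an automaton into a free bit that is available at every position.

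Here the hidden choices are dictated by a given transition system, and we characterize the systems that can replace the free bit. The main obstacle is that the formula is not told which alternatives were available, or where they began and ended. Our code for this situation shares an idea with coding for memories with defective cells [9], where only the writer knows the constraints. The condition itself resembles limitedness of desert automata [10], [11], and its necessity proof uses finite-monoid pumping as is customary there.

## III. Preliminaries

Positions in words start at $0$, and $s[i,j)$ is the factor of $s$ at positions $i,\dots,j-1$.

### A. Robots, traces, and plans

**Definition 1 (Robot [1]).** A robot is a tuple $R=(X,U,f,h,Y,X_0)$ with states $X$, actions $U$, observations $Y$, and initial states $X_0\subseteq X$. It has nonempty successor sets $f(x,u)\subseteq X$ and nonempty observation sets $h(x,u,x')\subseteq Y$.

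*Throughout, $X$, $U$, and $Y$ are finite, $X_0\neq\varnothing$, and $U$ contains two distinct actions $\alpha$ and $\beta$.* We put $n=|X|$.

A *letter* is an element of $A=U\times Y$. An *edge* is a triple $(x,(u,y),x')$ with $x'\in f(x,u)$ and $y\in h(x,u,x')$. The *word* of a path is its sequence of letters. A *trace* is an infinite path from $X_0$, and a *history* is the word of a finite or infinite path from $X_0$. Every finite path can be continued with any sequence of actions.

**Definition 2 (Plan).** A plan is a function $\pi:Y^*\to U$. Its *outcomes* are the traces with $u_i=\pi(y_0\cdots y_{i-1})$ for all $i$.

Whether a trace is an outcome of $\pi$ depends only on its history.

### B. Groundings

**Definition 3 (Grounding).** A grounding is a map $g$ from edges to a finite set $\Lambda$ of *symbols*. The *reading* of a path $\gamma$ is its sequence of symbols $g(\gamma)$. A *$g$-formula* is an LTL formula with propositions $\Lambda$, evaluated on the readings of traces. We call $g$ *admissible* if the symbol of an edge always determines its two endpoints, or always determines its letter.

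**Example 1.** The *state grounding* $g(x,a,x')=(x,x')$ has the same power as the state-trace LTL of [1], since $(x,x')$ can be written $\mathbf x\wedge\bigcirc\mathbf x'$. The *full grounding* $g(e)=e$ lets formulae mention states, actions, and observations together. Both are admissible. So is any grounding that shows the action, the observation, and which of some given regions contain the state.

A symbol is *legible* if the edges carrying it all have the same letter. A path is legible if all its symbols are, and in that case its reading determines its word. We use admissibility only through the following consequence:

> (P) If an edge is not legible, then another edge has the same endpoints and symbol but a different letter.

We need two standard facts.

- **(F1)** The ω-regular languages are closed under Boolean operations and under letter-to-letter images and preimages. Each is recognized by a deterministic Muller automaton [13].
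- **(F2)** For each LTL formula $\varphi$ there is $\kappa\geq1$ such that $rc^ks$ and $rc^{k+1}s$ agree on $\varphi$, for all finite words $r,c$, all infinite words $s$, and all $k\ge\kappa$ [12].

A property of a position $i$ is *local* if it depends only on a factor of fixed length starting at $i$. Local properties are expressible with $\bigcirc$ and Boolean connectives.

## IV. Tasks and their elicitation

A *task* is a set of traces, and a formula specifies the task consisting of the traces that satisfy it. A task is ω-regular if it is so as a language of edge sequences. A finite path from $X_0$ is *bad* for $T$ if no trace in $T$ extends it. A *regular safety task* is an ω-regular task $T$ such that every trace outside $T$ has a bad prefix.

**Definition 4 (Elicitation).** A plan *achieves* $T$ if all its outcomes lie in $T$. A formula *elicits* $T$ if $T$ and the task specified by the formula are achieved by the same plans.

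For random noise, fix positive probabilities for the initial states and, for each $x$ and $u$, for the edges leaving $x$ under $u$. A plan achieves $T$ *almost surely* if its outcome lies in $T$ with probability one. *Almost-sure elicitation* is defined accordingly. Our results do not depend on which positive probabilities are chosen.

The next definition gives the condition on which everything turns.

**Definition 5 (Blurred robot).** Two finite legible paths are *twins* if they have the same first state, last state, and word, but different readings. The robot is *$K$-blurred under $g$* if every history of length $mK$, for every $m\geq1$, is the word of a path from $X_0$ whose $m$ consecutive blocks of length $K$ each have a twin. It is *blurred* if it is $K$-blurred for some $K\geq1$.

**Example 2 (The ring).** In the robot of §I, the displacements $\pm1,\pm2$ are distinct modulo $5$, so every edge is legible under the state grounding. For two equal commands, the step lengths $(1,2)$ and $(2,1)$ give twins. For two opposite commands, $(1,1)$ and $(2,2)$ do. The robot is therefore $2$-blurred. With a known start and an exact position sensor it would not be blurred at all.

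The task of §I is not specifiable for this robot. Take $5j$ short clockwise steps, then one counterclockwise step, and then continue clockwise forever. This trace is in the task exactly when $j$ is odd. The state repeats every five steps and the I-state soon becomes constant, so (F2) excludes any formula.

**Example 3 (Uncertainty alone is insufficient).** Let a sensorless robot have actions $\alpha,\beta$ and a fixed hidden mode in $\{\alpha,\beta\}$. Its state also stores the last action and a bit. The bit is set arbitrarily when the action equals the mode, and is set to $0$ otherwise. Every history of length $l$ has at least $2^{l/2}$ paths. Still, the robot is not blurred, because every path for the actions $\alpha^{2K}\beta^{2K}$ has a block without a twin.

## V. Specifications

### A. Writing in the noise

A *$K$-cube* is a set $C_0C_1C_2\cdots\subseteq\Lambda^\omega$ in which each $C_j$ consists of exactly two words of length $K$. The following lemma provides one formula that works for all cubes at once.

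**Lemma 1.** *Let $Z\subseteq\Lambda^\omega$ be ω-regular and $K\geq1$. There is an LTL formula $\chi$ whose models all lie in $Z$, and which has a model in every $K$-cube contained in $Z$. If $Z=W\Lambda^\omega$ with $W$ regular, then $\chi$ can be chosen so that each model has a finite prefix all of whose extensions are models.*

*Proof.* If $|\Lambda|=1$ there are no cubes, and $\chi=\bot$ works. Otherwise identify $\Lambda$ with $\{0,\dots,r-1\}$. Choose a prime $p>r^K$, and put $\ell=pK$ and $N=\ell(\ell+1)$. Take a deterministic Muller automaton for $Z$ with states $\{1,\dots,m\}$ and transition function $\delta$. The *true state* at position $i$ of a word $s$ is the state reached on $s[0,i)$. We will encode true states in the spacing of locally recognizable positions.

*Step 1: Controlling windows.* To the *window* $[i,i+\ell)$ assign the value

$$H_i(s)=\sum_{j<\ell}s_{i+j}\,r^j \pmod p .$$

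Fix a cube. Each window contains at least $p-1$ of its blocks. Switching one of these blocks changes $H_i$ by a power of $r$ times a nonzero integer of absolute value below $r^K$. This change is nonzero modulo $p$.

If $S$ is a nonempty proper subset of $\mathbb Z_p$ and $d\ne0$, then $S\cup(S+d)$ is larger than $S$. Hence the subset sums of $p-1$ nonzero residues cover $\mathbb Z_p$. So the blocks inside a window can give it any value, however the other blocks are chosen.

We may therefore *prescribe* values on any family of disjoint windows. Blocks contained in none of these windows receive a default choice. The blocks inside each window are then chosen, by a fixed rule, to give the prescribed value.

*Step 2: Marks and beats.* Call $i$ a *mark* if

$$H_i=H_{i+\ell}=\dots=H_{i+\ell^2}=0.$$

This depends only on $s[i,i+N)$.

To make an interval of length $N$ *loud*, prescribe $0$ on the $\ell+1$ windows that tile it. Its first position is then a mark.

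To make an interval $J$ *quiet*, prescribe $1$ on every window inside $J$ that starts at a multiple of $\ell+1$. These windows are disjoint. For every $i$, one of $i,i+\ell,\dots,i+\ell^2$ is a multiple of $\ell+1$. Thus no $i$ with $[i,i+N)\subseteq J$ is a mark.

Call $i$ a *beat* if $i+2N$ is a mark and none of $i,\dots,i+2N-1$ is. A beat *announces* the state $q$ if the distance to the next beat lies in $\big((q+3)N,(q+4)N\big]$. Marks, beats, and announcements are local properties, and their definitions do not depend on the cube.

*Step 3: Every cube contains a truthful word.* Consider times $t_1=3N<t_2<\cdots$ with $t_{j+1}-t_j\ge4N$. Make each interval $[t_j,t_j+N)$ loud, and make $[0,t_1)$ and the intervening intervals quiet. Each $t_j$ is then a mark, and every mark lies in some interval $(t_j-N,t_j+N)$.

The first mark in each of these intervals produces a beat, and no other mark does. So the beats are exactly $b_1<b_2<\cdots$, where

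$$t_j-3N<b_j\le t_j-2N. \tag{2}$$

The times $t_1,\dots,t_j$ already determine $s[0,t_j+N)$, because all later prescribed windows start at $t_j+N$ or beyond. They therefore determine $b_j$ and the true state $q_j$ at $b_j$. So we may choose recursively

$$t_{j+1}=b_j+(q_j+6)N .$$

By (2), this gives $t_{j+1}-t_j>4N$ and

$$(q_j+3)N<b_{j+1}-b_j\le(q_j+4)N .$$

In the resulting word of the cube, every beat announces its true state, and $b_1\le N$.

*Step 4: The formula.* Define the following local properties.

- $\mathsf{init}$, evaluated at position $0$: there is a beat at a position at most $N$, and the first beat announces its true state.
- $\mathsf{ok}$: if the current position $i$ is a beat, then it announces some $q$, and the next beat $i'$ announces $\delta(q,s[i,i'))$.
- $\mathsf{see}_q$: the current position is a beat announcing some $q'$, and the run from $q'$ up to the next beat visits $q$.

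In any model of $\mathsf{init}\wedge\Box\mathsf{ok}$, induction shows that there are infinitely many beats and that each announces its true state. In such a model, the automaton visits $q$ infinitely often exactly when $\Box\Diamond\mathsf{see}_q$ holds. Let $\mathsf{acc}$ be the Muller condition written in terms of these formulae, and put

$$\chi=\mathsf{init}\wedge\Box\mathsf{ok}\wedge\mathsf{acc}.$$

Every model of $\chi$ lies in $Z$. If a cube is contained in $Z$, the word from Step 3 is a model.

For $Z=W\Lambda^\omega$, use an automaton that enters an absorbing state $q_\top$ exactly when a prefix in $W$ has been read. Let $\mathsf{top}$ hold at the beats that announce $q_\top$, and take $\chi=\mathsf{init}\wedge(\mathsf{ok}\ \mathsf U\ \mathsf{top})$. The same induction, stopped at the beat where $\mathsf{top}$ holds, shows that all models lie in $Z$. The word from Step 3 is again a model, and every model is witnessed by a finite prefix. ∎

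**Lemma 2.** *Let $R$ be blurred under a grounding $g$, admissible or not. Then every ω-regular task is elicited by a $g$-formula, and every regular safety task is almost surely elicited by a $g$-formula.*

*Proof.* Suppose $R$ is $K$-blurred. By König's lemma, each infinite history $w$ is the word of a trace all of whose blocks have twins. These blocks can be replaced by their twins independently. We obtain a $K$-cube each of whose members is the reading of a legible trace with history $w$.

Given an ω-regular task $T$, let $B$ be the set of histories of traces outside $T$. A plan fails to achieve $T$ exactly when it has an outcome with history in $B$. Let $Z$ consist of the sequences of legible symbols whose corresponding words lie in $B$. By (F1), $Z$ is ω-regular. Take $\chi$ from Lemma 1.

An outcome satisfying $\chi$ has its history in $B$. Conversely, suppose an outcome has history $w\in B$. The cube for $w$ is contained in $Z$, so some trace with history $w$ satisfies $\chi$. That trace is an outcome of the same plan. Hence $\neg\chi$ elicits $T$.

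For a regular safety task, the bad paths form a regular language. Let $W$ consist of the finite sequences of legible symbols that spell the word of a bad path, and use the second part of Lemma 1. A plan fails to achieve $T$ exactly when the history of some outcome begins with the word of a bad path. So the argument just given shows that $\neg\chi$ elicits $T$.

Violations of both $T$ and $\neg\chi$ are witnessed by finite prefixes, and every finite prefix of an outcome has positive probability. For these two tasks, achievement and almost-sure achievement therefore coincide. ∎

### B. When there is no room to write

Put $K_0=2^{n^4+2n^2}$.

**Lemma 3.** *Let $g$ be admissible. Suppose that every regular safety task is elicited by a $g$-formula, or that every regular safety task is almost surely elicited by one. Then $R$ is $K_0$-blurred under $g$.*

*Proof.* We treat the two hypotheses together. Call a set of outcomes *negligible* if it is empty, in the first case, or has probability zero, in the second.

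*Step 1: Stretching a history.* The *type* $\tau(v)$ of a word $v\in A^*$ consists of three relations:

- the pairs of states joined by a path with word $v$;
- the pairs of states joined by a legible path with word $v$;
- the relation $D(v)$, consisting of those $((x_1,x_2),(x_1',x_2'))$ for which there are legible paths $x_1\to x_1'$ and $x_2\to x_2'$ with word $v$ and different readings.

There are at most $K_0$ types. The types of $v$ and $v'$ determine that of $vv'$, since two readings differ exactly when they differ on the first part or on the second. A legible path from $x$ to $x'$ with word $v$ has a twin exactly when $((x,x),(x',x'))\in D(v)$.

Fix a history $w$ of length $mK_0$. Each of its blocks has two prefixes of the same type. So block $j$ can be written $r_jv_js_j$, with $v_j$ nonempty and $\tau(r_jv_j)=\tau(r_j)$. For $\mathbf k=(k_1,\dots,k_m)$ put

$$w(\mathbf k)=r_1v_1^{k_1}s_1\cdots r_mv_m^{k_m}s_m .$$

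Each stretched block has the type of the original block. In particular, every $w(\mathbf k)$ is a history. Let $V$ be the set of words that differ from some $w(\mathbf k)$ in at most one letter.

*Step 2: A test task.* A factor of length $l$ of some $w(\mathbf k)$ is also a factor of one whose exponents are all at most $l$. Thus the number of factors of length $l$ of words in $V$ is bounded by a polynomial in $l$.

For large $b$, one of the $2^b$ action words

$$z=\beta^{b+1}\alpha z'\alpha,\qquad z'\in\{\alpha,\beta\}^b,$$

therefore occurs in the action sequence of no word in $V$. Fix such a $z$. Two distinct occurrences of $z$ cannot overlap. Indeed, the overlap would be a prefix of $z$ ending in $\alpha$, so it would begin with $\beta^{b+1}$, and this word occurs in $z$ only at the start.

Identify $A$ with $\mathbb Z_{|A|}$ and put $M=nK_0+1$. Define the *signature* of $t\in A^*$ by

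$$\sigma(t)=\big(|t|\bmod M,\ \text{the sum of the letters of }t\big).$$

Let $T$ be the task: *never perform the actions $z$ immediately after a history of signature $\sigma(w)$.* This is a regular safety task. Let $\varphi$ elicit it in the relevant sense, and take $\kappa$ from (F2).

For $t\in V$, define a plan $\pi_t$ that performs the actions of $t$ as long as the observations agree with $t$. If all of $t$ occurs, it continues with $z\beta^\omega$. After a disagreement, it performs $\beta$ forever.

By the choice of $z$, an outcome of $\pi_t$ can contain $z$ only immediately after the history $t$. So $\pi_t$ achieves $T$ whenever $\sigma(t)\ne\sigma(w)$.

*Step 3: A witness path.* Choose $N\ge(n+1)(n+\kappa n)$ with $N\equiv1\pmod{M|A|}$, and put $w'=w(N,\dots,N)$. Then $\sigma(w')=\sigma(w)$, so $\pi_{w'}$ fails to achieve $T$ in either sense. Its outcomes violating $\varphi$ thus form a non-negligible set.

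The outcomes that do not begin with $w'$ are shared, with the same probabilities, with the plan that follows $w'$ and then performs $\beta$ forever. That plan never performs $z$, so it achieves $T$. Hence only a negligible set of these outcomes violates $\varphi$.

There are finitely many paths with word $w'$. So there is one, $\gamma$, starting in $X_0$, such that a non-negligible set $S$ of continuations with actions $z\beta^\omega$ makes it violate $\varphi$. We claim:

> (†) No path $\gamma'$ with the same endpoints as $\gamma$ has both of the following properties: its word $t$ lies in $V$ and has $\sigma(t)\neq\sigma(w)$; and $g(\gamma')s$ and $g(\gamma)s$ agree on $\varphi$ for every $s$.

Otherwise $\gamma'S$ would be a non-negligible set of outcomes of $\pi_t$ violating $\varphi$, although $\pi_t$ achieves $T$.

*Step 4: The witness is legible.* If an edge of $\gamma$ were not legible, we could replace it as in (P). The reading would be unchanged, while exactly one letter, and hence the signature, would change. This contradicts (†).

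*Step 5: The witness has twins.* Suppose the part of $\gamma$ with word $v_j^N$ has no twin. Then none of its subpaths has one.

View this part as $N$ *moves*, each with word $v_j$. Select $n+1$ stretches of $n$ moves, separated from one another by at least $\kappa n$ moves. Each stretch contains a closed path consisting of between $1$ and $n$ moves. Two of these closed paths have the same number $d$ of moves. We obtain a subpath $c\rho c'$, where $c$ and $c'$ are closed with word $v_j^d$, and $\rho$ has at least $\kappa n$ moves.

The paths $c\rho$ and $\rho c'$ have the same endpoints and the same word. They are not twins, so

$$g(c)g(\rho)=g(\rho)g(c').$$

It follows that $g(\rho)$ is a prefix of $g(c)^\omega$. In particular, it begins with $g(c)^\kappa$.

Let $\gamma'$ be $\gamma$ with $c$ traversed twice. By (F2), the readings of $\gamma$ and $\gamma'$ agree on $\varphi$ before any suffix. The word of $\gamma'$ lies in $V$ and is longer than $w'$ by $d|v_j|$, which is between $1$ and $M-1$. This contradicts (†).

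Consequently the part of $\gamma$ with word $r_jv_j^Ns_j$ has a twin, for every $j$. This word has the same type as $r_jv_js_j$. So the same two endpoints are joined by a path with word $r_jv_js_j$ that has a twin. Concatenating these $m$ paths gives the path for $w$ required by Definition 5. ∎

### C. Random noise

The formula of Lemma 1 relies on the noise cooperating forever. For liveness tasks under random noise, no other construction can do better.

**Lemma 4.** *Let $g$ be any grounding and let $p>n$. No $g$-formula almost surely elicits the ω-regular task $T_p$: "if $\alpha$ is performed infinitely often, then it is performed at some time not divisible by $p$."*

*Proof.* Suppose $\varphi$ does, and take $\kappa$ from (F2). Choose $N\ge(\kappa+1)n$ with $p\mid N+1$. The plan that performs $(\alpha\beta^N)^\omega$ regardless of observations violates $T_p$ with probability one. So it violates $\varphi$ with positive probability.

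Select one $\beta$-edge out of each state. Following selected edges for $N$ steps traverses some cycle of length at most $n$ at least $\kappa$ times in succession. In each period of the plan, this happens with conditional probability bounded below by a positive constant. So it almost surely happens in some period.

By countable additivity, there is a finite path $\gamma$ consistent with the plan, ending in $c^\kappa$ for such a cycle $c$, after which $\varphi$ is violated with positive conditional probability. Insert $|c|$ additional actions $\beta$ into the plan at this point. Under the new plan, $\gamma c$ has positive probability, and its continuations have the same distribution as those of $\gamma$ had before. By (F2), the new plan violates $\varphi$ with positive probability.

But it performs every later $\alpha$ at a time congruent to $|c|\not\equiv0\pmod p$. It therefore achieves $T_p$, a contradiction. ∎

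### D. Recognizing blurred robots

**Lemma 5.** *Given $R$ and an admissible $g$ explicitly, deciding whether $R$ is blurred is PSPACE-complete. Hardness holds for the state grounding and sensorless robots with two actions.*

*Proof.* By Lemmas 2 and 3, $R$ is blurred exactly when it is $K_0$-blurred. To find a counterexample to the latter, guess a word one letter at a time and store:

- the position modulo $K_0$ and the type of the current partial block;
- the set of states reachable from $X_0$ at the last block boundary;
- the set of states reachable there by paths whose blocks all have twins.

At each boundary, both sets can be updated from the type of the completed block. A counterexample has been found when the first set is nonempty and the second is empty. This takes polynomial space, so Savitch's theorem gives membership in PSPACE.

For hardness, we use the PSPACE-completeness of universality for nondeterministic automata over $\{0,1\}$ in which every state is accepting [14]. Given such an automaton, build a robot with actions $\{0,1\}$ and a single observation. Its states are $(q,u,b)$ and $(\bot,u)$, where $q$ is an automaton state and $u,b\in\{0,1\}$. The initial states are $(q,0,0)$ with $q$ initial.

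From $(q,\cdot,\cdot)$, action $u$ leads to $(\bot,u)$ or to any $(q',u,b)$ with $q'$ a $u$-successor of $q$. From $(\bot,\cdot)$, it leads only to $(\bot,u)$. Every edge is legible, because its target records the action.

If the automaton is universal, follow one of its runs. Each block of two steps has a twin, obtained by flipping the middle bit $b$, so the robot is $2$-blurred. If some word has no run, that word forces the robot into a $\bot$-state. Its motion is deterministic from then on, so it is not blurred. ∎

## VI. Punchline: Limits of elicitability

Lemmas 2–5 combine to give the two main results.

**Theorem 1.** *Let $R$ be a finite robot with $n$ states and at least two actions, and let $g$ be admissible. The following are equivalent.*

1. *Every ω-regular task is elicited by a $g$-formula.*
2. *Every regular safety task is elicited by a $g$-formula.*
3. *$R$ is blurred under $g$.*
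4. *$R$ is $2^{n^4+2n^2}$-blurred under $g$.*

*Deciding whether they hold is PSPACE-complete.*

**Theorem 2.** *Under the same assumptions, and with positive probabilities on initial states and edges, every regular safety task is almost surely elicited by a $g$-formula if and only if $R$ is blurred under $g$. Whether or not $R$ is blurred, some ω-regular task is almost surely elicited by no $g$-formula.*

It remains to account for I-states. Let $R^I$ be the robot with states $(x,\iota)$, where $x\in\iota\subseteq X$, and initial states $(x,X_0)$. For each edge $(x,a,x')$ of $R$, it has an edge with letter $a$ from $(x,\iota)$ to $(x',\iota')$, where $\iota'$ is the set of $a$-successors of $\iota$. The traces of $R$ and $R^I$ correspond one-to-one, preserving histories, outcomes, and ω-regularity of tasks.

The second component is the I-state of [1], shifted by one step and preceded by the constant $X_0$. This shift does not affect what LTL can express, because LTL has the power of first-order logic [12]. Applying Theorem 1 to $R^I$ settles the remaining combinations.

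- **States and I-states** give the state grounding of $R^I$.
- **All three kinds of proposition** give the full grounding of $R^I$. Its twins are exactly the lifts of twins in $R$, since paths with the same start and word carry the same I-states.
- **Actions, observations, and I-states** give an admissible grounding of $R^I$ in which the start and word of a path determine its reading. There are no twins, so some regular safety task cannot be elicited. The same then holds with fewer propositions.

In the table, a 1 means that formulae may use propositions of that kind. Every condition listed is decidable.

| State | Act./Obs. | I-state | Every ω-regular task can be elicited |
|:-:|:-:|:-:|:--|
| 0 | 0 | 1 | Never |
| 0 | 1 | 0 | Never |
| 0 | 1 | 1 | Never |
| 1 | 0 | 0 | Iff $R$ is blurred under the state grounding |
| 1 | 0 | 1 | Iff $R^I$ is blurred under the state grounding |
| 1 | 1 | 0 | Iff $R$ is blurred under the full grounding |
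| 1 | 1 | 1 | Iff $R$ is blurred under the full grounding |

**Remark 1.** Under the full grounding, twins differ in their states, so they remain twins when observations are merged. Coarsening a sensor therefore never destroys the ability to elicit every ω-regular task. Example 2 shows that sharpening one can.

## VII. Conclusion and outlook

Once plans are considered, the power of a specification language depends on what the robot cannot know. LTL reaches its greatest possible power only when its propositions refer to something hidden from the robot, and for admissible groundings Theorem 1 says exactly how much must be hidden.

Three questions remain. First, our formulae can be very large, and we have not determined how large they must be. Second, we proved necessity only for admissible groundings, which leaves open groundings made solely of coarse regions. Third, for a robot that is not blurred, we do not know whether one can decide if a particular ω-regular task is elicitable.
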